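# Policy Learning with Counterfactual Utilities and Many Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual utility scores a decision by the outcomes that all available treatments would have produced. Ben-Michael, Imai and Jiang showed how to learn minimax policies for such utilities with two treatments and a binary outcome. We determine, up to logarithmic factors, how far their guarantees extend to $K$ treatments and $J$ outcome levels. The answer depends on the *order* of the utility, which is the largest number of potential outcomes that interact in it. In a balanced trial, a small excess worst-case loss $\varepsilon$ requires $\varepsilon^{-2}$ units per treatment and covariate stratum at order one, $J\min(J,K)\varepsilon^{-2}$ at order two, and $JK\varepsilon^{-2}$ at every higher order. For binary outcomes, bounded pairwise utilities have exactly the same minimax rate as standard utilities, by an argument based on Grothendieck's inequality. Three-way interactions raise the total sample size from $K\log K$ to at least $K^2/\log K$, even when only two policies are compared. The nuisance term in their type of guarantee therefore cannot be removed by any procedure.

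## 1 Introduction

A physician is deciding whether to operate. If the only alternative is to wait, the principle of doing no harm raises one counterfactual question: would the patient have recovered anyway? If the alternatives are a hundred drug regimens, it raises many. Would standard care have been enough? What share of the regimens would have done better? Is there a drug that would have worked at both of its doses? A randomized trial only bounds the risks that such questions describe. Yet the trial size needed to act on those bounds differs greatly from one question to another.

Ben-Michael, Imai and Jiang (2024), henceforth BIJ, study this problem for two treatments and a binary outcome. They minimize the worst-case expected utility loss over all joint laws of the potential outcomes that match the identified marginals. Their guarantee adds the regret of some nuisance classifiers to the usual cost of searching a policy class. They name multiple actions and categorical outcomes as a direction for future work. In that setting their four principal strata become $J^K$.

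We find the statistical cost of this extension. Say that a bounded utility has order $r$ if it is a sum of terms that each involve at most $r$ potential outcomes. Standard utilities have order one, and the utility of BIJ has order two. The table gives the sample size needed for a small excess loss $\varepsilon$ under the hardest utility of each order.

| Order | Units per treatment and covariate stratum, up to logarithms | Total units with a binary outcome and no covariates, up to constants |
|---|---|---|
| $1$ | $\varepsilon^{-2}$ | $K\log K/\varepsilon^2$ |
| $2$ | $J\min(J,K)\,\varepsilon^{-2}$ | $K\log K/\varepsilon^2$ |
| $\ge3$ | $JK\,\varepsilon^{-2}$ | between $K^2/(\varepsilon^2\log K)$ and $K^2/\varepsilon^2$ |

Point identification is lost between orders one and two. For a fixed outcome space, the standard learning rate is lost only between orders two and three. Higher orders then cost at most a logarithm more, despite the exponential number of principal strata.

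**Related literature.** Koch and Imai (2025) show that utility differences are identified exactly when they are additive in the potential outcomes. Kallus (2022) and D'Adamo (2023) give orthogonal methods for harm bounds and for policy learning under ambiguity. Zhang, Luo and He (2026) treat ordinal outcomes, and Scauda, Freidling and Zhao (2026) treat harm with several treatments.

Closest to our upper bounds are Ji, Lei and Spector (2023) and Ben-Michael (2025), from whom we take the use of estimated dual solutions. The latter covers policy learning for general conditional linear programs, but holds their dimensions fixed. Gao, Ge and Qian (2024) give estimation rates for multi-marginal bounds with quadratic objectives. For standard utilities, the sufficiency of $K\log K/\varepsilon^2$ units is classical (Manski and Tetenov, 2016). We know of no earlier result that separates partially identified utilities by their order.

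Our lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). They rest on the known difficulty of estimating an $L_1$ distance (Valiant and Valiant, 2011; Jiao, Han and Weissman, 2018), which Niles-Weed and Rigollet (2022) transferred to optimal transport. The new step is to fit that problem inside a bounded utility of low order. For this we adapt Hadamard addressing from query complexity (Bernstein and Vazirani, 1997; Ambainis and de Wolf, 2014), a field in which Grothendieck's inequality also distinguishes degree two (Aaronson et al., 2016).

**Paper outline.** Section 2 sets up the problem. Section 3 bounds the sensitivity of the worst-case loss to the marginals. Section 4 states the learning rates, and Section 5 constructs the utilities behind the lower bounds. Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation and assumptions

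Each of $n$ independent and identically distributed units has covariates $X$, a treatment $D\in[K]=\{1,\dots,K\}$, and potential outcomes $\mathbf Y=(Y(1),\dots,Y(K))$. Outcomes lie in $\mathcal Y=\{0,\dots,J-1\}$, and $J,K\ge2$. We observe $(X,D,Y)$, where $Y=Y(D)$.

**Assumption 1** (Randomization and overlap). $\mathbf Y$ is independent of $D$ given $X$, and the propensity score $e(d\mid x)\ge\eta>0$ is known.

The trial is *balanced* if $e(d\mid x)=1/K$. Let $m_k(x)$ be the law of $Y(k)$ given $X=x$, and write $m=(m_1,\dots,m_K)$. The Hellinger distance between probability vectors is $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Counterfactual utilities and their order

A utility is a known function $u(d;y)\in[0,1]$ of the decision $d$ and the principal stratum $y\in\mathcal Y^K$. A function on $\mathcal Y^K$ has *order at most $r$* if it is a sum of functions that each depend on at most $r$ coordinates. Let $\mathcal U_r$ contain the utilities for which every $u(d;\cdot)$ has order at most $r$. Only the sum is required to be bounded. Its terms may be large, numerous and of either sign.

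The class $\mathcal U_2$ contains the utility of BIJ, after rescaling. It also contains penalties for harm relative to standard care, and penalties for the share of alternatives that would have done better.

### 2.3 Worst-case expected utility loss

For $f:\mathcal Y^K\to\mathbb R$, define the sharp upper bound
$$\psi_f(m)=\max\{\mathbb E_\nu f:\ \nu\text{ has marginals }m_1,\dots,m_K\}.$$
Given a set $\mathcal B$ of comparison treatments, the worst-case loss of a deterministic policy $\pi$ is
$$R_{\sup}(\pi)=\mathbb E\,\ell(\pi(X),m(X)),\qquad \ell(d,m)=\max_{b\in\mathcal B}\psi_{u(b;\cdot)-u(d;\cdot)}(m).$$
We consider both kinds of criterion in BIJ. The *status quo* criterion has $\mathcal B=\{1\}$ and generalizes their never-treat and always-treat comparisons. The *regret* criterion has $\mathcal B=[K]$ and compares with the oracle. Results hold for both unless stated otherwise. The *excess loss* of $\pi$ in a class $\Pi$ is $R_{\sup}(\pi)-\min_{\pi'\in\Pi}R_{\sup}(\pi')$.

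## 3 Sensitivity of the worst-case loss

Call $(a,g_1,\dots,g_K)$ a *certificate* for $f$ if $a+\sum_kg_k(y_k)\ge f(y)$ for all $y$. Its value at $m$ is $a+\sum_k\langle g_k,m_k\rangle$. By linear programming duality, the least value is $\psi_f(m)$. Certificates generalize the nuisance classifiers of BIJ, which select between the two linear pieces of a Fréchet bound.

**Lemma 3.1** (Normalized certificates). *Let $|f|\le1$. At every $m$ there is an optimal certificate with $|a|\le1$, $0\le g_k\le2$, and*
$$\sum_k\|g_k\|_{L^2(m_k)}^2\le4 .$$
*If $f$ has order at most two, this certificate also satisfies*
$$\sum_k\|g_k\|_{L^2(m_k)}\le C\Lambda,\qquad \Lambda=\min\{J,\sqrt J\log K\}.$$

**Theorem 3.2** (Stability). *Let $|f|\le1$ and $h_k=H(m_k,m_k')$. Then*
$$|\psi_f(m)-\psi_f(m')|\le C\|h\|_2 .$$
*If $f$ has order at most two, then also*
$$|\psi_f(m)-\psi_f(m')|\le C\Lambda\|h\|_\infty .$$

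In general, errors in the $K$ marginals add in squares. For pairwise utilities with fixed $J$, only the largest error matters.

The second bound is false with total variation in place of Hellinger distance. Let $W$ be an $N\times N$ Hadamard matrix, and code $2N$ binary outcomes as $z\in\{0,1\}^N$ and $s\in\{\pm1\}^N$. The function $f=N^{-3/2}z^\top Ws$ is pairwise and bounded by one. Give each $s_j$ a fair marginal. If $z=0$ surely, then $\psi_f=0$. Now choose a uniform row $i$ and a fair sign $\sigma$. Set $s=\sigma W_{i\cdot}$, and let $z$ be the $i$th unit vector if $\sigma=1$ and zero otherwise. Each marginal moves by at most $1/(2N)$, while $\psi_f$ rises to at least $1/(2\sqrt N)$.

## 4 Learning a policy from data

### 4.1 Estimation algorithms

Let $\hat m$ be fitted on a separate sample. The *plug-in procedure* minimizes the sample average of $\ell(\pi(X),\hat m(X))$ over $\Pi$.

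For the status quo criterion, the analogue of the BIJ method is the *certificate procedure*. Let $(\hat a^{d}(x),\hat g^{d}(\cdot\,;x))$ be the certificate of Lemma 3.1 for $u(1;\cdot)-u(d;\cdot)$ at $\hat m(x)$. The procedure minimizes the sample average of
$$\hat a^{\pi(X)}(X)+\frac{\hat g^{\pi(X)}_D(Y;X)}{e(D\mid X)}. \tag{1}$$
Its *nuisance regret*, which corresponds to the classifier regret in Theorem 4.1 of BIJ, is
$$\rho=\mathbb E\max_d\Big\{\hat a^d(X)+\sum_k\langle\hat g^d_k(\cdot\,;X),m_k(X)\rangle-\ell(d,m(X))\Big\}.$$

### 4.2 Excess worst-case expected utility loss

We first give guarantees for arbitrary covariates.

**Theorem 4.1.** *Suppose Assumption 1 holds and $2\le|\Pi|<\infty$. Treat $\hat m$ as fixed, and let $h_k(x)=H(\hat m_k(x),m_k(x))$.*

*(a) For the status quo criterion and any utility, the certificate procedure has expected excess loss at most*
$$C\sqrt{\frac{\log|\Pi|}{\eta n}}+2\rho,\qquad\text{where}\quad\rho\le\mathbb E\big[8\|h(X)\|_2+4\|h(X)\|_2^2\big].$$

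*(b) For $u\in\mathcal U_2$, the plug-in procedure has expected excess loss at most*
$$C\sqrt{\frac{\log|\Pi|}{n}}+C\Lambda\,\mathbb E\|h(X)\|_\infty .$$

To see whether these bounds can be improved, consider a balanced trial in which $X$ takes $S$ values and all deterministic policies are allowed. Define
$$\mathcal E_r=\sup_{u\in\mathcal U_r}\ \inf_{\hat\pi}\ \sup_P\ \mathbb E_P\big[R_{\sup}(\hat\pi)-\min_\pi R_{\sup}(\pi)\big].$$
The infimum is over all procedures, which may use $u$ and may randomize. The inner supremum is over all laws of $(X,\mathbf Y)$. Put
$$\theta_1=1,\qquad\theta_2=J\min(J,K),\qquad\theta_r=JK\quad(r\ge3).$$

**Theorem 4.2** (Minimax excess loss). *Let $n\ge SK\theta_r\log(JK)$, and write $\mathcal E_r=\sqrt{SKQ_r/n}$. Then*
$$
\begin{aligned}
c\log K&\le Q_1\le C\log K,\\
c\max\Big\{\log K,\ \frac{\theta_2}{\log^3J}\Big\}&\le Q_2\le C\min\{J^3\log K,\ \theta_2\log^2K\},\\
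\frac{c\,JK}{\log(JK)}&\le Q_r\le C\,JK\qquad(r\ge3).
\end{aligned}
$$
*Plugging in the empirical marginals attains all three upper bounds.*

**Corollary 4.3** (Binary outcomes). *If $J=2$, then under the same condition on $n$,*
$$\mathcal E_1\asymp\mathcal E_2\asymp\sqrt{\frac{SK\log K}{n}},\qquad cK\sqrt{\frac{S}{n\log K}}\le\mathcal E_r\le CK\sqrt{\frac Sn}\quad(r\ge3).$$

When $S=1$ and $JK$ exceeds an absolute constant, the lower bound at order three is proved for a choice between just two policies. The policy-class term in Theorem 4.1(a) is then of order $\sqrt{K/n}$, and there is no propensity error. Yet every procedure has excess loss larger by a factor of order $\sqrt{JK/\log(JK)}$. Thus the nuisance term determines the rate. With empirical marginals, the bound on $\rho$ is of order $K\sqrt{J/n}$, so the certificate procedure is optimal to within a factor $\sqrt{\log(JK)}$.

For utilities of unrestricted order, sequential assignment does not avoid the quadratic cost.

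**Theorem 4.4** (Sequential designs). *Let $J=2$ and $K\ge32$, with no covariates. There is a utility for which every procedure using $n\le cK^2/\log^3K$ units has worst-case expected excess loss at least $c$, even if each assignment may depend on all earlier observations.*

## 5 Utilities that are hard to learn

The lower bounds at orders two and three come from one family of marginals. Set aside $I$ pairs of treatments, with potential outcomes $z_i$ and $z_i'$, and fix $q\le J-1$. Call $\alpha=(i,v)\in[I]\times[q]$ an *item*. Let $M=Iq$ and $p=1/(4M)$. For $\mu\in[0,2p]^M$, define marginals $m^\mu$ by
$$\Pr(z_i=v)=\mu_{iv},\qquad\Pr(z_i'=v)=p\qquad(v\in[q]),$$
with the remaining mass at zero. The marginals of the other treatments do not depend on $\mu$.

The quantity that is hard to estimate is the *overlap*
$$T(\mu)=\sum_\alpha\min(\mu_\alpha,p).$$
For $B\ge1$, say that $f$ *encodes the overlap with parameters $(M,B,\kappa)$* if $|f|\le B$, the value $\psi_{-f}(m^\mu)$ is a nonnegative constant, and
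$$|\psi_f(m^\mu)-T(\mu)|\le\kappa\sum_\alpha|\mu_\alpha-p|\qquad\text{for all }\mu.$$
Any such $f$, used as a penalty, gives a hard decision problem (Lemma A.4).

**A direct encoding.** The last question in the Introduction corresponds to
$$f_0=\mathbf 1\{z_i=z_i'\ne0\text{ for some }i\}.$$
This function has order at most $2I$. Counting the matching pairs would give order two, but the count can reach $I$. The difficulty is to keep both the order and the range small.

**An encoding of order three.** We add treatments whose outcomes jointly point at one item. Since their joint law is unidentified, the worst-case coupling can aim the pointer at a match.

Let $I+1\ge4$ be a power of two, and let $W$ be a Hadamard matrix indexed by $\{0,\dots,I\}$. Take $q=\lfloor J/2\rfloor$. Add outcomes $w_0,\dots,w_I$, each uniform on $2q$ levels that we relabel $\pm1,\dots,\pm q$. Define
$$\beta_{iv}(w)=\Big(\frac1{I+1}\sum_{j=0}^IW_{ij}\big[\mathbf 1\{w_j=v\}-\mathbf 1\{w_j=-v\}\big]\Big)^2,$$
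$$f_3=\sum_{i=1}^I\sum_{v=1}^q\beta_{iv}(w)\big[\mathbf 1\{z_i=v\}+\mathbf 1\{z_i'=v\}-1\big].$$

**An encoding of order two.** With many outcome levels, hashing gives a weaker pointer that is pairwise. Take $q=J-1$ and $1\le I\le q/6$. Let $\sigma_1,\dots,\sigma_I$ map items to $[q]$, and put $\sigma_j(i,0)=-1$. Add outcomes $w_1,\dots,w_I$ with $\Pr(w_j=v)=p\,|\sigma_j^{-1}(v)|$ for $v\in[q]$ and the remaining mass at zero. Define
$$f_2=\frac1I\sum_{j=1}^I\Big[\sum_{i=1}^I\big(\mathbf 1\{\sigma_j(i,z_i)=w_j\}+\mathbf 1\{\sigma_j(i,z_i')=w_j\}\big)-\mathbf 1\{w_j\ne0\}\Big].$$

**Proposition 5.1.** *The functions $f_0$ and $f_3$ encode the overlap with parameters $(M,1,0)$. If*
$$\kappa=2\sqrt{3/q}+\frac{6\log q}{I}\le1,$$
*then the maps $\sigma_j$ can be chosen so that $f_2$ encodes it with parameters $(M,15\log q,\kappa)$.*

The function $f_3$ accommodates about $JK$ items, and $f_2$ about $J\min(J,K)$. These counts are the source of $\theta_3$ and $\theta_2$.

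## 6 Discussion

For a fixed outcome space, the framework of BIJ extends to any number of treatments at the standard rate, provided the utility is pairwise. Once three potential outcomes interact, the required size of each arm can grow almost linearly with the number of arms. These are worst-case statements about classes of utilities, and a particular utility may be much easier.

Three questions remain. First, logarithmic gaps persist, except at order one and at order two with fixed $J$. Second, the utility in Theorem 4.4 has high order, and we have not determined the cost of order three under sequential designs. Third, our upper bounds are statistical. Evaluating $\psi_f$ for pairwise $f$ includes the maximum cut problem, so efficient computation needs further structure.

## Appendix A Proofs and derivations

We use three published results.

- **Grothendieck's inequality** (see Pisier, 2012). Suppose a real matrix satisfies $\sum_k|\sum_lA_{kl}s_l|\le A_0$ for all signs $s_l$. Then $\sum_k\|\sum_lA_{kl}e_l\|\le2A_0$ for all unit vectors $e_l$ in a real Hilbert space.
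- **Multinomial concentration** (Agrawal, 2020). If $\hat p$ is the empirical law of $N\ge1$ draws from a law $p$ on $J$ points, then $\mathbb E\exp\{N\,\mathrm{KL}(\hat p\|p)/2\}\le2^{J-1}$.
- **Moment matching** (Cai and Low, 2011, Lemma 1, with Bernstein's bound for approximating $|x|$). There is $b_0\in(0,1]$ such that, for each $L\ge1$, two laws on $[-1,1]$ share their first $L$ moments and have values of $\mathbb E|\xi|$ differing by at least $b_0/L$.

Write $y^{k\to v}$ for $y$ with coordinate $k$ replaced by $v$.

### A.1 Main results

**Proof of Lemma 3.1.** Take an optimal certificate, and move constants into $a$ so that each $g_k$ has minimum zero, attained at some $v_k$. Feasibility at $(v_1,\dots,v_K)$ gives $a\ge-1$. Replacing each $g_k$ by $\min(g_k,2)$ therefore preserves feasibility, and hence optimality. Now $a\le\psi_f(m)\le1$, and
$$\sum_k\|g_k\|_{L^2(m_k)}^2\le2\sum_k\langle g_k,m_k\rangle=2(\psi_f(m)-a)\le4 .$$

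Let $\nu$ be an optimal coupling. On its support, $a+\sum_kg_k(y_k)=f(y)$. Subtracting the constraint at $y^{k\to v_k}$ gives
$$0\le g_k(y_k)\le f(y)-f(y^{k\to v_k})\le2G_k(y),$$
with $G_k$ as in Lemma A.1. That lemma gives the second claim. ∎

**Proof of Theorem 3.2.** Use the certificate at $m$. Apply the identity $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and Cauchy–Schwarz to obtain
$$\psi_f(m')-\psi_f(m)\le\sum_k\langle g_k,m_k'-m_k\rangle\le2\sum_k\|g_k\|_{L^2(m_k)}h_k+2\|h\|_2^2. \tag{2}$$
By Lemma 3.1, the first term on the right is at most $4\|h\|_2$. At order two it is also at most $C\Lambda\|h\|_\infty$.

To remove the quadratic term, join $\sqrt{m_k}$ to $\sqrt{m_k'}$ by the shorter great-circle arc. This arc stays in the nonnegative orthant and has length at most $2h_k$. Divide all $K$ arcs into $N$ equal steps and sum (2) over the steps. The linear terms total at most twice the bounds just given. The quadratic terms total at most $8\|h\|_2^2/N$. Let $N\to\infty$, and then exchange $m$ and $m'$. ∎

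**Proof of Theorem 4.1.** (a) The mean of (1) lies in $[R_{\sup}(\pi),R_{\sup}(\pi)+\rho]$. Its first term lies in $[-1,1]$. Its second term lies in $[0,2/\eta]$ and has mean at most $2+\rho$. The variance of (1) is therefore at most $C(1+\rho)/\eta$.

Put $t=\log|\Pi|/(\eta n)$. Bernstein's maximal inequality bounds the expected excess loss by
$$\rho+C\sqrt{(1+\rho)t}+Ct\le2\rho+C(\sqrt t+t).$$
This proves the claim for $t\le1$, and the claim is trivial otherwise.

The expression in braces defining $\rho$ equals $\sum_k\langle\hat g_k^d,m_k-\hat m_k\rangle+\{\ell(d,\hat m)-\ell(d,m)\}$. By (2), each of these two parts is at most $4\|h\|_2+2\|h\|_2^2$.

(b) By Theorem 3.2, replacing $m$ with $\hat m$ changes each $R_{\sup}(\pi)$ by at most $C\Lambda\,\mathbb E\|h(X)\|_\infty$. Since $|\ell|\le1$, Hoeffding's maximal inequality controls the sampling error. ∎

**Proof of Theorem 4.2, upper bounds.** In stratum $x$, choose the treatment minimizing $\ell(d,\hat m(x))$, where $\hat m(x)$ consists of the empirical marginals. The excess loss there is at most $2\max_d|\ell(d,\hat m(x))-\ell(d,m(x))|$.

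Let $\lambda=n\Pr(X=x)/K>0$. Lemma A.2 and Jensen's inequality give
$$\mathbb E\|h(x)\|_2^2\le\frac{CJK}{\lambda},\qquad\mathbb E\|h(x)\|_\infty^2\le\frac{C(J+\log K)}{\lambda}.$$
Apply Theorem 3.2 and average over strata, using $\sum_x\sqrt{\Pr(X=x)}\le\sqrt S$. This yields
$$Q_r\le CJK\quad\text{for all }r,\qquad Q_2\le C\Lambda^2(J+\log K).$$
The second bound is at most $CJ^3\log K$. It is also at most $CJ^2\log^2K$: use $\Lambda^2\le J\log^2K$ if $J\ge\log K$, and $\Lambda^2\le J^2$ otherwise. Together with the first bound, this gives the claim for $Q_2$.

At order one, write $u(d;y)=a_d+\sum_kw_{dk}\phi_{dk}(y_k)$, where $0\le\phi_{dk}\le1$ and $w_{dk}$ is the range of the $k$th summand. Ranges add, so $\sum_kw_{dk}\le1$. The error in $\ell$ is thus at most $2\max_{d,k}|\langle\phi_{dk},\hat m_k-m_k\rangle|$. By Lemma A.2 its mean is at most $C\sqrt{\log K/\lambda}$. Hence $Q_1\le C\log K$.

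**Proof of Theorem 4.2, lower bounds.** *Order one.* Take $u(d;y)=\mathbf 1\{y_d=1\}$ and uniform $X$. Independently in each stratum, give one uniformly chosen treatment success probability $1/2+\delta$ and the others $1/2$, where $\delta^2=SK\log K/(64n)$.

Fix a stratum and the parameters of all other strata. Let $P_0$ be the law of the data when this stratum has no better treatment. Let $L_d$ be the likelihood ratio against $P_0$ when treatment $d$ is better. Then
$$\mathbb E_0(L_d-1)^2=\Big(1+\frac{4\delta^2}{SK}\Big)^n-1\le K^{1/16}-1\le\frac K{16}.$$
The probability of choosing the better treatment is at most
$$K^{-1}\big(1+\mathbb E_0\max_d|L_d-1|\big)\le K^{-1}+\tfrac14\le\tfrac34 .$$
So $\mathcal E_1\ge\delta/4$. The classes are nested, and hence $Q_r\ge c\log K$ for every $r$.

*Order at least three.* If $K\ge12$, use $f_3$, with $I+1$ the largest power of two not exceeding $K/3$. If $K<12$, use $f_0$ with $I=1$ and $q=J-1$. In both cases $JK/24\le M\le JK$. When $M\ge M_0$, Proposition 5.1 and Lemma A.4 give the claim. Otherwise $JK$ is bounded and the order-one bound suffices.

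*Order two.* Suppose first that $\min(J,K)\ge C_0\log^2J$ for a large absolute constant $C_0$. Use $f_2$ with $I=\lfloor\min(q/6,K/3)\rfloor$. Then $c\theta_2\le M\le\theta_2\le J^2$, and
$$\kappa\le\frac{C}{\sqrt{C_0}\,\log J}.$$
For $C_0$ large enough, Proposition 5.1 and Lemma A.4 apply with $B=15\log q$. They give $Q_2\ge c\theta_2/\log^3J$.

If instead $\min(J,K)<C_0\log^2J$, use $f_0$ with $I=1$ and $q=J-1$. This gives $Q_2\ge cJ/\log J\ge c\theta_2/\log^3J$. Bounded $J$ is again covered by the order-one bound. ∎

Corollary 4.3 is the case $J=2$.

**Proof of Theorem 4.4.** Let $b\ge1$ be the largest integer with $2(b+1)(b+3)2^b\le K$. Put $G=2^b$, $t=b+3$ and $N=Gt$. Then $GN\ge cK^2/\log^3K$.

A *state* is a list of $N$ records, each consisting of a $b$-bit label and one data bit. Every label occurs exactly $t$ times. For $\omega\in\{0,1\}$, draw the state uniformly subject to the data bits within every label having parity $\omega$.

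Create one treatment for each triple of record, bit position and bit value. Call it *true* if the state has that value in that position. True treatments succeed with probability $1/G$, and all other treatments always fail. Let $f(y)=1$ if the successes in $y$ spell out exactly $t$ complete records, with a common label and odd data parity. Let $f(y)=0$ otherwise.

If $\omega=0$, then $f=0$ under every coupling. If $\omega=1$, choose a uniform label and let exactly the true treatments of its records succeed. This shows $\psi_f=1$. In both cases $\psi_{-f}=0$, because all true treatments can be made to succeed together. Lemma A.3 with $\tau=1/2$ now gives a utility under which a wrong guess of $\omega$ costs at least $1/16$.

Generate each observed outcome as an independent Bernoulli$(1/G)$ flag times the indicator that the assigned treatment is true. Whenever the flag is one, reveal the entire record. The records are exchangeable, so the experiment can be simulated by handing out the entries of the list in order, whichever new records are requested.

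For $n\le GN/16$, more than $N/2$ flags equal one with probability at most $1/8$. The first $N/2$ entries contain all records of some label with probability at most $G2^{-t}=1/8$. The labels have the same law under both values of $\omega$. Given labels with no complete group, the data bits are independent and fair under both. The two experiments are therefore within total variation $1/4$, and every guess errs with probability at least $3/8$ when $\omega$ is uniform. ∎

**Proof of Proposition 5.1.** Let $A$ count the items $(i,v)$ with $z_i=z_i'=v$. Every coupling has $\mathbb EA\le T(\mu)$.

Define a *base coupling* of $(z,z')$ as follows. Take disjoint events $E_{iv}$ of probability $\max(\mu_{iv},p)$, whose total probability is at most $1/2$. Inside $E_{iv}$, set $z_i=v$ and $z_i'=v$ on nested events of probabilities $\mu_{iv}$ and $p$. All other values are zero. Under this coupling, $A\in\{0,1\}$ and $\mathbb EA=T(\mu)$.

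*The function $f_0$.* We have $f_0\le A$, with equality under the base coupling. The events $\{z_i=v\}$ and $\{z_i'=v\}$ have total probability at most $3/4$, so they can all be made disjoint. Hence $\psi_{-f_0}=0$.

*The function $f_3$.* Parseval's identity gives $\sum_{i=0}^I\sum_v\beta_{iv}\le1$. Thus $|f_3|\le1$ and $f_3\le A$.

Extend the base coupling by a uniform variable $V\in[q]$ that equals $v$ on each $E_{iv}$. This is possible because $2pI\le1/q$. Let $\sigma$ be an independent fair sign. For any random index $i^*$ determined by the base coupling, the outcomes
$$w_j=\sigma W_{i^*j}V$$
have the required uniform marginals, and $\beta_{iv}(w)=\mathbf 1\{i=i^*,v=V\}$.

Choose $i^*=i$ when pair $i$ matches, and $i^*=0$ when no pair matches. Then $f_3=A$, so $\psi_{f_3}=T(\mu)$. Choosing instead an index $i^*\ge1$ with $z_{i^*}=z'_{i^*}=0$ gives $f_3=-1$. Hence $\psi_{-f_3}=1$.

*The function $f_2$.* Take the maps from Lemma A.5. Let $\mathcal T$ be the set of items $(i,v)$ with $z_i=v$ or $z_i'=v$. Its size is $t=U-A\le2I$, where $U$ counts the nonzero entries of $(z,z')$. Let $\bar w=I^{-1}\sum_j\mathbf 1\{w_j\ne0\}$, so that $\mathbb E\bar w=1/4$.

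Suppose $t\ge1$. The inner sum in the $j$th bracket of $f_2$ is at most $2(Z_j+1)$, and also at most $Z_j+1+A$. Lemma A.5 gives $\bar Z\le7\log q$, so $|f_2|\le15\log q$. Since $\log(1+s^2)\le s$, the lemma also gives $\bar Z\le\kappa t/2$. As $\bar Z=0$ when $t=1$, it follows that $\bar Z\le\kappa(t-1)$. Therefore
$$f_2+\kappa\bar w\le A+\bar Z+\kappa\le A+\kappa t=(1-\kappa)A+\kappa U .$$
When $t=0$ we have $f_2=-\bar w$, so the range bound and the outer inequality still hold. Taking expectations, with $\mathbb EU=1/4+\sum_\alpha\mu_\alpha$, gives
$$\psi_{f_2}\le T(\mu)+\kappa\sum_\alpha(\mu_\alpha-p)_+ .$$

For the reverse bound, use the base coupling. Set $w_j=\sigma_j(i,v)$ when $z_i'=v\neq0$, and $w=0$ when $z'=0$. The marginals are correct and $f_2=A$, so $\psi_{f_2}\ge T(\mu)$.

Finally, $f_2\ge-\bar w$. Equality holds if the nonzero values of $w$ are moved outside $\bigcup E_{iv}$, where probability at least $1/2$ is available. Hence $\psi_{-f_2}=1/4$. ∎

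### A.2 Auxiliary lemmas

**Lemma A.1.** *Let $|f|\le1$ have order at most two. Put*
$$F_{kv}(y)=f(y^{k\to v})-f(y^{k\to0}),\qquad G_k=\max_v|F_{kv}|.$$
*Then $\sum_k\|G_k\|_{L^2(\nu)}\le C\Lambda$ for every law $\nu$ on $\mathcal Y^K$.*

**Proof.** *Step 1: a pointwise bound.* This step is the degree-two case of a standard argument (see Filmus et al., 2016). Fix $y$, levels $v_1,\dots,v_K$, and a set of coordinates. Independently switch each coordinate $k$ in the set to $v_k$ with probability $s$. The mean of $f$ is a quadratic $P(s)$, bounded by one on $[0,1]$. Hence
$$|P'(0)|=|4P(1/2)-3P(0)-P(1)|\le8 .$$
Here $P'(0)$ is the sum of $f(y^{k\to v_k})-f(y)$ over the set. Treating positive and negative terms separately gives $\sum_k|f(y^{k\to v_k})-f(y)|\le16$. Thus $\sum_k|F_{kv_k}(y)|\le32$.

*Step 2: Grothendieck's inequality.* Since $f$ has order at most two, we can write
$$F_{kv_k}(y)=b_k+\sum_j\sum_{v\ge1}A_{k,jv}\mathbf 1\{y_j=v\}.$$
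Step 1 at $y=0$ gives $\sum_k|b_k|\le32$. So $\|Aw\|_1\le64$ whenever $w$ is the indicator vector of a principal stratum. By convexity, the same bound holds whenever $w\ge0$ and $\sum_vw_{jv}\le1$ for all $j$. Splitting a general $w$ into positive and negative parts gives
$$\|Aw\|_1\le128\max_j\sum_v|w_{jv}| .$$

Let $p_{jv}=\nu(y_j=v)$, and discard columns with $p_{jv}=0$. Since $\sum_v\sqrt{p_{jv}}\le\sqrt J$, the matrix $(A_{k,jv}\sqrt{p_{jv}})$ satisfies the hypothesis of Grothendieck's inequality with $A_0=128\sqrt J$. Apply the inequality to the unit vectors $\mathbf 1\{y_j=v\}/\sqrt{p_{jv}}$ in $L^2(\nu)$. The levels $v_k$ were arbitrary, so
$$\sum_k\max_v\|F_{kv}\|_{L^2(\nu)}\le C\sqrt J\qquad\text{for every }\nu. \tag{3}$$
Because $\|G_k\|_{L^2(\nu)}\le\sqrt J\max_v\|F_{kv}\|_{L^2(\nu)}$, this proves the bound $CJ$.

*Step 3: the bound $C\sqrt J\log K$.* Draw $y^1,\dots,y^N$ independently from $\nu$. Applying (3) to their empirical law gives
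$$\sum_k\max_{l\le N}G_k(y^l)\le C\sqrt{JN}.$$
Let $G_k^*(s)=\max\{a:\nu(G_k\ge a)\ge s\}$. The maximum of $N$ draws is at least $G_k^*(1/N)$ with probability at least $1-e^{-1}$. Taking expectations yields $\sum_kG_k^*(1/N)\le C\sqrt{JN}$.

Now split $\|G_k\|_{L^2(\nu)}^2=\int_0^1G_k^*(s)^2\,ds$ into dyadic intervals. With $j_0=\lceil2\log_2K\rceil$ and $G_k\le2$, we get
$$\|G_k\|_{L^2(\nu)}\le\sum_{j=1}^{j_0}2^{-j/2}G_k^*(2^{-j})+\frac2K .$$
Summing over $k$ gives at most $Cj_0\sqrt J+2$. ∎

**Lemma A.2.** *Let $N$ be binomial with mean $\lambda>0$. Let $\hat p$ be the empirical law of $N$ independent draws from a law $p$ on $\mathcal Y$, chosen arbitrarily if $N=0$. For any $\phi:\mathcal Y\to[0,1]$,*
$$\mathbb Ee^{\lambda H^2(\hat p,p)/16}\le2^J,\qquad\mathbb Ee^{\lambda\langle\phi,\hat p-p\rangle^2/16}\le4 .$$

**Proof.** The event $N<\lambda/2$ has probability at most $e^{-\lambda/8}$, and both exponents are at most $\lambda/8$. This event therefore contributes at most one.

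Given $N\ge\lambda/2$, multinomial concentration and $H^2\le\mathrm{KL}$ bound the first conditional expectation by $2^{J-1}$. Hoeffding's inequality bounds the second by $1+\int_0^\infty2e^{-s}\,ds=3$. ∎

**Lemma A.3.** *Let $|f|\le B$. Suppose $-\psi_{-f}(m)=\underline f$ throughout a family of marginals, and let $\tau\in[\underline f,B]$. For either criterion there is a utility, of order no greater than that of $f$, with the following property on this family. For every $d\ge2$, the difference $\ell(d,m)-\ell(1,m)$ has the sign of $\psi_f(m)-\tau$ and magnitude at least $|\psi_f(m)-\tau|/(8B)$.*

**Proof.** Set $u(1;y)=1/2$, and $u(d;y)=1/2+(\tau'-f(y))/(4B)$ for $d\ge2$.

For the status quo criterion, take $\tau'=\tau$. The difference is then $(\psi_f-\tau)/(4B)$.

For the regret criterion, take $\tau'=(\tau+\underline f)/2$. Then $4B\ell(d,m)=(\psi_f-\tau')_+$ and $4B\ell(1,m)=\tau-\tau'$. Hence
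$$4B\{\ell(d,m)-\ell(1,m)\}=\max\{\psi_f-\tau,\ -(\tau-\underline f)/2\}.$$
The claim follows because $\psi_f\ge\underline f$. ∎

**Lemma A.4.** *There are absolute constants $M_0,c_0>0$ with the following property. Suppose a function of order at most $r$ encodes the overlap with parameters $(M,B,\kappa)$, where $M\ge M_0$ and $\kappa\le c_0/\log M$. If $n\ge SKM\log M$, then*
$$\mathcal E_r\ge\frac cB\sqrt{\frac{SKM}{n\log M}} .$$

**Proof.** Put $L=\lceil\log_2(8M)\rceil\le8\log M$ and $\delta^2=LSKM/(8n)\le1$. Let $X$ be uniform. Independently for each stratum $x$, draw a fair bit $\omega_x$. Draw the variables $\xi_{x\alpha}$ independently from the corresponding one of the two laws with $L$ matching moments. Set $\mu_{x\alpha}=p(1+\delta\xi_{x\alpha})$.

*Separation.* We have
$$T(\mu_x)=\frac14-\frac{\delta}{4M}\sum_\alpha\frac{|\xi_{x\alpha}|-\xi_{x\alpha}}2 .$$
Its two conditional means differ by at least $\delta b_0/(8L)$, and its conditional variance is at most $\delta^2/(16M)$. Let $\tau\in[0,1/4]$ be the midpoint of the means.

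For $M_0$ large, Chebyshev's inequality puts $T(\mu_x)$ within $\delta b_0/(32L)$ of its conditional mean with probability at least $15/16$. Taking $c_0=b_0/128$ makes the encoding error at most $\kappa\delta/4\le\delta b_0/(64L)$. So, with that probability, $\psi_f$ lies on the side of $\tau$ determined by $\omega_x$, at distance at least $\delta b_0/(64L)$.

*Indistinguishability.* Give the learner more information by splitting the outcome $z_i=0$. Create one new symbol for each $v\in[q]$, with probability $p(1-\delta\xi_{x,iv})$, and a remainder symbol with probability $1-2pq$.

Each observation now has a type whose law does not depend on $\xi$. Type $(x,\alpha)$ has probability $2p/(SK)$ and carries a random sign with mean $\delta\xi_{x\alpha}$. All other observations are uninformative. Given the types and $\omega$, the sign strings for different pairs $(x,\alpha)$ are independent.

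A string of $N$ signs has density $\mathbb E_\xi\prod_{l\le N}(1+\delta\xi s_l)$ with respect to fair signs. Expand the product and use the orthonormality of its monomials. Terms of degree at most $L$ cancel between the two priors, so
$$\mathrm{TV}^2\le\sum_{j>L}\binom Nj\delta^{2j}.$$
Here $N$ is binomial with mean $\lambda=n/(2SKM)$. Thus $\mathbb E\binom Nj\le\lambda^j/j!$ and $\lambda\delta^2=L/16$, which give
$$\mathbb E\,\mathrm{TV}\le\Big(\sum_{j>L}\Big(\frac{eL}{16j}\Big)^j\Big)^{1/2}\le2^{-L}.$$
Summing over items, the laws of the data under $\omega_x=0$ and $\omega_x=1$ are within total variation $M2^{-L}\le1/8$.

*Conclusion.* Use the utility of Lemma A.3. Whether a procedure chooses treatment 1 in stratum $x$ is a guess of $\omega_x$, and this guess is wrong with probability at least $7/16$. With probability at least $3/8$, the guess is wrong and the separation event holds. The excess loss in that stratum is then at least $\delta b_0/(512LB)$. Averaging over strata proves the lemma. ∎

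**Lemma A.5.** *Let $1\le I\le q/6$. For a nonempty set $\mathcal T$ of items, put*
$$Z_j=\max_v|\{\alpha\in\mathcal T:\sigma_j(\alpha)=v\}|-1,\qquad\bar Z=\frac1I\sum_jZ_j .$$
*There are maps $\sigma_1,\dots,\sigma_I$ such that every $\mathcal T$ of size $t\le2I$ satisfies*
$$\bar Z\le\log\Big(1+\frac{3t^2}q\Big)+\frac{3t\log q}I .$$

**Proof.** Choose all values $\sigma_j(\alpha)$ independently and uniformly. For $s\ge1$, we have $\Pr(Z_j\ge s)\le\binom t{s+1}q^{-s}$. Since $et\le q$,
$$\mathbb Ee^{Z_j}\le1+t\sum_{s\ge1}\frac{(et/q)^s}{(s+1)!}\le1+\frac{3t^2}q .$$
By independence and Markov's inequality, a given $\mathcal T$ violates the bound with probability at most $q^{-3t}$. There are at most $q^{2t}$ sets of size $t$, and $\sum_{t\ge1}q^{-t}<1$. ∎
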